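# A SIMPLER PROOF OF IDENTIFICATION IN CROSS-WORLD FACTOR MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Counterfactual queries depend on the joint law of the potential outcomes, of which experiments reveal only the marginals. The main theorem of Anonymous (2026) recovers this joint law in a factor model with independent factors, treatment-invariant loadings, and full column rank. The known proof constructs continuous logarithms of the observed and latent characteristic functions and solves a linear system for the latent ones. We prove the full theorem from one short lemma that needs no such construction. The marginals confine each relevant characteristic function to countably many values at every frequency, and at most one continuous choice among these values starts at one. We also shorten the proof of the accompanying non-identification theorem, replacing an argument about algebras of vectors by the choice of a kernel vector with smallest support.

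## 1 INTRODUCTION

Many questions in causal inference compare the responses of one subject to several treatments. With potential outcomes $Y_0,\dots,Y_{K-1}$ and covariates $W$, the target typically has the form

$$\mathbb{E}[g(Y_0,\dots,Y_{K-1})\mid W=w]. \tag{1}$$

An experiment reveals the law of each $Y_x$ separately, so (1) can in general be evaluated only under a model for their dependence. Anonymous (2026) takes each $Y_x$ to be a constant plus a known subset of $J$ independent latent contributions. This extends the binary model of Post & Van Den Heuvel (2025), in which the causal effect is independent of the untreated outcome. The main result, Theorem 3 of Anonymous (2026), identifies (1) under a rank condition and gives explicit formulas.

One existing route to such results uses cumulants. Chen & Cao (2007, Theorem 2.1) recover independent components, up to location, from one-dimensional projections by differentiating at the origin. They assume analytic characteristic functions, which is more than is available here.

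A second route uses logarithms of characteristic functions. Independence turns these into a linear system, and the rank condition allows the system to be solved. Chen et al. (2007, proof of Theorem 2) write this system near the origin for a problem in network tomography. Anonymous (2026) establishes it on the whole line. This is the closest earlier work and the simplest proof we know. It rests on the *lifting theorem*: a characteristic function without zeros has a unique continuous logarithm that vanishes at the origin (Finkelstein et al., 1999).

We keep the first step of that route, the product rule for independent sums, and dispense with the lifting theorem. The purpose of lifting is to construct a continuous branch of a multivalued expression. Here the branch we want is a characteristic function, so it already exists and is continuous. Only its uniqueness needs an argument, and the intermediate value theorem supplies one. That last step adapts the classical uniqueness argument for continuous logarithms and $n$th roots (Sato, 1999, Lemma 7.6).

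This paper contributes the following:

- We prove Theorem 3 of Anonymous (2026), with all its formulas and for every left inverse, from one lemma that treats the factors and the intercept alike.
- We give a one-paragraph argument for the linear algebra behind the non-identification result, Theorem 2 of that paper.
- We show by example that the use of continuity cannot be replaced by algebra at each frequency.

## 2 MOTIVATING EXAMPLES WITH THREE LATENT FACTORS

Three examples without covariates display the idea. In each, $U_0,U_1,U_2$ are independent and $\varphi_x$ is the characteristic function of $Y_x$. In the first two, no $\varphi_x$ has a zero.

**Example 1** (Chain Sharing)**.** As in the third example of Anonymous (2026), let

$$Y_0=U_0,\qquad Y_1=U_0+U_1,\qquad Y_2=U_1+U_2. \tag{2}$$

Then $U_2=Y_0-Y_1+Y_2$ has characteristic function $\varphi_0\varphi_1^{-1}\varphi_2$. The coefficients of the linear combination have become exponents.

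**Example 2** (Cyclic Sharing)**.** Let

$$Y_0=U_1+U_2,\qquad Y_1=U_0+U_2,\qquad Y_2=U_0+U_1. \tag{3}$$

Now $U_0=(-Y_0+Y_1+Y_2)/2$, and its characteristic function is a square root of $\varphi_0^{-1}\varphi_1\varphi_2$. At each frequency the marginals leave a sign undecided. The ratio of two candidates is continuous, takes values in $\{-1,1\}$, and equals $1$ at the origin. The candidates therefore coincide.

**Example 3** (Cyclic Sharing with Zeros)**.** If the $\varphi_x$ may vanish, the sign can change at a zero. Appendix A gives two models of the form (3) with equal marginals and different joint laws. Their factors have densities, and their $\varphi_x$ vanish only at the odd integers.

The general proof is the argument of Example 2 with a countable set in place of $\{-1,1\}$.

## 3 CROSS-WORLD FACTOR MODELS AND THEIR ASSUMPTIONS

We fix $w$ throughout. All laws, expectations, and independence statements are conditional on $W=w$, and we drop $w$ from the notation. Treatment levels are indexed by $x\in\{0,\dots,K-1\}$ and factors by $j\in\{0,\dots,J-1\}$. The model and assumptions are those of Anonymous (2026).

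**Definition 1** (Cross-World Factor Model)**.** *Let $M=(m_{xj})\in\{0,1\}^{K\times J}$ be given. A model with sharing matrix $M$ represents $\boldsymbol Y=(Y_0,\dots,Y_{K-1})^\top$ as*

$$\boldsymbol Y=\boldsymbol\mu+B\boldsymbol U,\qquad B=(\alpha_{xj}m_{xj}), \tag{4}$$

*where $\boldsymbol\mu\in\mathbb R^K$, the loadings $\alpha_{xj}$ are real, and $\boldsymbol U$ is a random vector in $\mathbb R^J$.*

**Assumption 1** (Independence)**.** *The components of $\boldsymbol U$ are mutually independent.*

**Assumption 2** (Regularity)**.** *Each $U_j$ has a density, and no $\varphi_x(t):=\mathbb E[e^{\mathrm itY_x}]$ has a real zero.*

**Assumption 3** (Loading Homogeneity)**.** *There are numbers $\alpha_j$ with $\alpha_{xj}=\alpha_j$ whenever $m_{xj}=1$.*

Under Assumption 3, $B=M\operatorname{diag}(\alpha_0,\dots,\alpha_{J-1})$, and (4) becomes

$$\boldsymbol Y=\boldsymbol\mu+M\boldsymbol Z,\qquad Z_j:=\alpha_jU_j. \tag{5}$$

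A quantity is *identified* if it agrees in any two models that satisfy the stated hypotheses and share $M$ and the marginal laws of $Y_0,\dots,Y_{K-1}$.

**Standard facts** A characteristic function determines its law. If a characteristic function $\psi$ is integrable, its law has density $v\mapsto(2\pi)^{-1}\int e^{-\mathrm itv}\psi(t)\,dt$ (Durrett, 2019, Section 3.3). The earlier proof uses both facts in the same way as we do.

## 4 IDENTIFICATION FROM THE MARGINAL LAWS

We begin with the result that rules out $J>K$. All proofs are in Appendix B.

**Theorem 1** (Non-identification; Anonymous, 2026, Theorem 2)**.** *Let the columns of $M$ be distinct and nonzero, and let $\operatorname{rank}(M)<J$, as happens whenever $J>K$. Then there are two models with a common $\boldsymbol\mu$ and with $B=M$, both satisfying Assumptions 1–3, whose marginal laws agree and whose joint laws differ.*

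For the positive result, we give a meaning to the product $\varphi^{\boldsymbol a}=\prod_x\varphi_x^{a_x}$ with real exponents.

**Definition 2** (Values and Branches)**.** *Let $\boldsymbol a\in\mathbb R^K$. A* value *of $\varphi^{\boldsymbol a}$ at $t$ is any number $\exp(\boldsymbol a^\top\boldsymbol\lambda)$, where $\boldsymbol\lambda\in\mathbb C^K$ satisfies $e^{\lambda_x}=\varphi_x(t)$ for all $x$. A* branch *of $\varphi^{\boldsymbol a}$ is a continuous $f:\mathbb R\to\mathbb C$ such that $f(0)=1$ and each $f(t)$ is a value at $t$.*

This definition involves only the marginals, and $\boldsymbol\lambda$ need not depend continuously on $t$. We call $\boldsymbol a$ *admissible* if every entry of $\boldsymbol a^\top M$ is $0$ or $1$.

**Lemma 1** (Coefficients become exponents)**.** *In (5), suppose that the $Z_j$ are mutually independent, $M$ has no zero column, and no $\varphi_x$ has a real zero. If $\boldsymbol a$ is admissible, then the characteristic function of $\boldsymbol a^\top\boldsymbol Y$ is the unique branch of $\varphi^{\boldsymbol a}$.*

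The main theorem follows by applying the lemma to the rows of a left inverse $L$ of $M$ and to those of $I_K-ML$.

**Theorem 2** (Identification; Anonymous, 2026, Theorem 3)**.** *Let $J\le K$, and let a model satisfy Assumptions 1–3 and $\operatorname{rank}(B)=J$. Then the joint law of $\boldsymbol Y$ is identified. In detail, take any $L\in\mathbb R^{J\times K}$ with $LM=I_J$, and put*

$$\boldsymbol V:=L\boldsymbol Y,\qquad \boldsymbol\delta:=(I_K-ML)\boldsymbol\mu. \tag{6}$$

*(i): Each $V_j$ has a density $q_j$, and both $q_j$ and $\boldsymbol\delta$ are identified. Write $\ell_x$ for the continuous logarithm of $\varphi_x$ with $\ell_x(0)=0$, and $\boldsymbol\ell:=(\ell_0,\dots,\ell_{K-1})^\top$. Then*

$$\boldsymbol\delta=\frac1{\mathrm it}(I_K-ML)\boldsymbol\ell(t)\qquad\text{for every }t\ne0. \tag{7}$$

*Whenever $\psi_j:=\exp((L\boldsymbol\ell)_j)$ belongs to $L^1(\mathbb R)$,*

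$$q_j(v)=\frac1{2\pi}\int_{\mathbb R}e^{-\mathrm itv}\psi_j(t)\,dt\qquad\text{for a.e. }v. \tag{8}$$

*(ii): The $V_j$ are mutually independent, and $\boldsymbol Y=\boldsymbol\delta+M\boldsymbol V$. For every $g$ such that the expectation exists,*

$$\mathbb E[g(\boldsymbol Y)]=\int_{\mathbb R^J}g(\boldsymbol\delta+M\boldsymbol v)\prod_{j=0}^{J-1}q_j(v_j)\,d\boldsymbol v, \tag{9}$$

*and the integral does not depend on $L$.*

*(iii): When $J=K$, we have $L=M^{-1}$ and $\boldsymbol\delta=\boldsymbol0$, and $\boldsymbol Y$ has the identified density*

$$p(\boldsymbol y)=|\det(M^{-1})|\prod_{j=0}^{K-1}q_j\big((M^{-1}\boldsymbol y)_j\big). \tag{10}$$

**Comparison with the Earlier Proof of Theorem 2** After the product rule, the earlier proof lifts $K+J$ characteristic functions to continuous logarithms. It then removes an integer ambiguity by continuity, solves for the $J$ latent logarithms, and substitutes back to find $\boldsymbol\delta$. Our proof keeps the product rule and one appeal to continuity. It lifts no function, and it obtains each $\delta_x$ from the same lemma as each $V_j$, since a constant is also a random variable.

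The function $\boldsymbol\ell$ plays no part in identifying $\boldsymbol\delta$, the $q_j$, or the joint law. It enters only because (7) and (8) are written in terms of it. Its existence, which that statement presupposes, is still the lifting theorem. The earlier argument can itself be written compactly, so the saving lies mainly in the prerequisite removed and less in the number of lines.

**Comparison with the Earlier Proof of Theorem 1** Both proofs use the Gaussian construction of Anonymous (2026), which needs some $\boldsymbol h\in\ker M$ with $M\operatorname{diag}(\boldsymbol h)M^\top\ne O$. The earlier proof supposes that there is none. It deduces that the row space of $M$ is closed under componentwise products, obtains the all-ones vector by inclusion–exclusion, and then builds every coordinate vector. We observe that any nonzero kernel vector of smallest support will do. Passing to a minimal dependent set of columns is a standard device (Whitney, 1935).

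## 5 CONCLUSION

Identification in cross-world factor models follows from one rule: the characteristic function of an admissible combination $\boldsymbol a^\top\boldsymbol Y$ is the unique branch of $\prod_x\varphi_x^{a_x}$. The rule requires only independence and the intermediate value theorem once the $\varphi_x$ have no zeros. It uses no rank condition, so it still identifies the laws of admissible combinations when Theorem 1 excludes identification of the joint law.

## AI USE STATEMENT

An AI system produced the text and the proofs. They have not been checked in a proof assistant.

# APPENDIX

## A DETAILS OF EXAMPLE 3

This example is not used in the proofs. It is built on a classical pair of characteristic functions with equal modulus (Feller, 1971, Section XV.2a). Let $T$ have period $4$, with $T(t)=1-|t|$ on $[-2,2]$. Then

$$T(t)=\frac8{\pi^2}\sum_{k=1,3,5,\dots}\frac{\cos(k\pi t/2)}{k^2},\qquad |T(t)|=\frac{1+T(2t)}2. \tag{11}$$

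Both $T$ and $|T|$ are thus convex combinations of cosines, and hence characteristic functions. Adding an independent standard normal variable gives two laws with densities, whose characteristic functions are $T(t)e^{-t^2/2}$ and $|T(t)|e^{-t^2/2}$. These laws differ because $T(2)=-1$.

In (3), draw the three factors independently, either all from the first law or all from the second. In both cases every $\varphi_x(t)$ equals $T(t)^2e^{-t^2}$, which vanishes exactly at the odd integers. The laws of $(-Y_0+Y_1+Y_2)/2=U_0$ differ, and so do the joint laws of $\boldsymbol Y$. Theorem 2 therefore fails if isolated zeros are allowed, and it fails even at frequencies such as $t=2$ where every $\varphi_x$ is nonzero.

## B PROOFS

We prove the results in the order in which they were stated.

**Theorem 1** (Non-identification)**.**

*Proof.* Choose a nonzero $\boldsymbol h\in\ker M$ with as few nonzero entries as possible. No column of $M$ is zero, so $\boldsymbol h$ has at least two nonzero entries. The two corresponding columns differ in some row $x$. The vector $\boldsymbol h':=(m_{xj}h_j)_j$ keeps one of these two entries and erases the other. It is thus nonzero with smaller support, and so $M\boldsymbol h'\ne\boldsymbol0$. But $M\boldsymbol h'$ is column $x$ of $\Delta:=M\operatorname{diag}(\boldsymbol h)M^\top$. Hence $\Delta\ne O$, while the diagonal of $\Delta$ is $M\boldsymbol h=\boldsymbol0$ because $m_{xj}^2=m_{xj}$.

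Scale $\boldsymbol h$ so that all $|h_j|<1$. Let $\boldsymbol Y=\boldsymbol\mu+M\boldsymbol U$, with $\boldsymbol U\sim N(\boldsymbol0,I_J)$ in one model and $\boldsymbol U\sim N(\boldsymbol0,I_J+\operatorname{diag}(\boldsymbol h))$ in the other. Both satisfy Assumptions 1–3. The two outcome vectors are Gaussian with equal means, and their covariance matrices differ by $\Delta$. Their marginals therefore agree and their joint laws differ. □

**Lemma 1** (Coefficients become exponents)**.**

*Proof.* Fix $t$. For every admissible $\boldsymbol b$, independence gives

$$\mathbb E[e^{\mathrm it\boldsymbol b^\top\boldsymbol Y}]=e^{\mathrm it\boldsymbol b^\top\boldsymbol\mu}\prod_{j:\,(\boldsymbol b^\top M)_j=1}\mathbb E[e^{\mathrm itZ_j}]. \tag{12}$$

Coordinate vectors are admissible and $M$ has no zero column, so each $\mathbb E[e^{\mathrm itZ_j}]$ is a factor of some $\varphi_x(t)\neq0$. We may therefore write it as $e^{z_j}$ for some $z_j\in\mathbb C$. With $\boldsymbol\lambda:=\mathrm it\boldsymbol\mu+M\boldsymbol z$, the right side of (12) is $\exp(\boldsymbol b^\top\boldsymbol\lambda)$. Taking coordinate vectors for $\boldsymbol b$ gives $e^{\lambda_x}=\varphi_x(t)$. Taking $\boldsymbol b=\boldsymbol a$ then shows that $\mathbb E[e^{\mathrm it\boldsymbol a^\top\boldsymbol Y}]$ is a value of $\varphi^{\boldsymbol a}$ at $t$. A characteristic function is continuous and equals $1$ at $0$, so this one is a branch.

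The ratio of any two branches is continuous and takes values in the countable set $\{e^{2\pi\mathrm i\boldsymbol a^\top\boldsymbol n}:\boldsymbol n\in\mathbb Z^K\}$. By the intermediate value theorem, its real and imaginary parts are constant. It equals $1$ at $0$, so the branches coincide. □

**Theorem 2** (Identification)**.**

*Proof.* Since $B=M\operatorname{diag}(\alpha_j)$ has rank $J$, every $\alpha_j$ is nonzero and $M$ has full column rank. In particular, $L$ exists and $M$ has no zero column. From (5), $LM=I_J$, and $(I_K-ML)M=O$, we get

$$\boldsymbol V=L\boldsymbol\mu+\boldsymbol Z,\qquad (I_K-ML)\boldsymbol Y=\boldsymbol\delta. \tag{13}$$

By the first equation, the $V_j$ are independent and have densities. The second says that $\boldsymbol Y=\boldsymbol\delta+M\boldsymbol V$. Together they give (9), whose left side does not involve $L$. If $J=K$, then $L=M^{-1}$ and $\boldsymbol\delta=\boldsymbol0$, and (10) follows by the change of variables $\boldsymbol y=M\boldsymbol v$.

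The rows of $L$ are admissible, and so are all real multiples of the rows of $I_K-ML$. By Lemma 1, the marginals therefore determine the characteristic function, and hence the law, of each $V_j$ and of each constant $\delta_x$. Thus the $q_j$ and $\boldsymbol\delta$ are identified, and by (9) so is the joint law of $\boldsymbol Y$.

Finally, $\exp(\boldsymbol a^\top\boldsymbol\ell)$ is a branch of $\varphi^{\boldsymbol a}$ by definition. For the same vectors $\boldsymbol a$, Lemma 1 therefore reads

$$\mathbb E[e^{\mathrm itV_j}]=\psi_j(t),\qquad e^{\mathrm ist\delta_x}=\exp\big(s\,((I_K-ML)\boldsymbol\ell(t))_x\big)\qquad(s,t\in\mathbb R). \tag{14}$$

Fourier inversion of the first identity gives (8). Differentiating the second in $s$ at $s=0$ gives (7). □

**Remark 1.** A footnote to the original theorem adds that $\boldsymbol\mu$, the loadings, and the laws of the $U_j$ are not separately identified. To see this, take $\boldsymbol c\in\mathbb R^J$ and nonzero reals $r_j$. Replacing $\boldsymbol\mu$ by $\boldsymbol\mu-M\boldsymbol c$, $\alpha_j$ by $\alpha_j/r_j$, and $U_j$ by $r_j(U_j+c_j/\alpha_j)$ preserves both $\boldsymbol Y$ and the hypotheses.
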